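# SEPARATION WITH ERRORS AND WORST-CASE GENERALIZATION BY LINEAR THRESHOLD UNITS

Claude

*Autonomous unpublished manuscript*

**Key Words:** Linear Threshold Units, Capacity with Errors, Last-Passage Percolation, Random Matrices, Minimax Prediction

## ABSTRACT

Cover asked how many dichotomies of $N$ patterns in $d$-space can be linearly separated with at most $r$ errors. The answer depends on the patterns. We construct a random pattern sequence in general position for which the problem reduces to last-passage percolation, to within $r$ patterns. For this sequence, with $r$ fixed and $d\to\infty$, Cover's normal limit law becomes the law of the largest eigenvalue of a Gaussian Hermitian matrix of order $r+1$. When $r\to\infty$ and $r/d\to0$, its capacity is $2d+(1+o(1))\sqrt{8dr}$, and no sequence has capacity above $2d+(1+o(1))\sqrt{2dr\ln(d/r)}$.

For $1\le r<d$ and $N>N_*=2d+2r+\sqrt{8dr}$, the construction determines the largest possible number of such dichotomies to within a factor $(1-N_*/N)^{2r+2}$. We also show that the least worst-case probability of error after $N$ independent, correctly labelled examples lies between $(d-1)/(N+2d-1)$ and $(d-1)/N$.

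## I INTRODUCTION AND SUMMARY

Let $X=\{x_1,\dots,x_N\}$ be a set of nonzero patterns in $R^d$, and let a dichotomy be given by labels $y_i=\pm1$. A weight vector $w$ makes an *error* at $i$ if

$$y_i\,w\cdot x_i\le0. \tag{1}$$

Write $C_r(X)$ for the number of dichotomies on which some $w$ makes at most $r$ errors.

Now take an infinite sequence of patterns and label it by tosses of a fair coin. Let $L_r$ be the largest $n$ such that the first $n$ patterns can be separated with at most $r$ errors. We call $E(L_r)$ the *capacity with $r$ errors*.

Cover [1] showed that every sequence in general position has $E(L_0)=2d$, that $L_0$ is negative binomial, and that its limit law is normal. He listed the case $r>0$ as a problem for later study. Each permitted error is easily seen to be worth at least two patterns on average. We shall see that on suitable patterns a single error is worth a number of order $\sqrt d$.

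Section II reviews earlier work and collects the facts about last-passage percolation that we use.

Section III introduces *staircase patterns* and proves the main result, Theorem 4. For random staircase patterns, $L_r$ lies in distribution between $G_{d,r}$ and $G_{d,r}+r$, where $G_{d,r}$ is the last-passage time across a $d\times(r+1)$ grid of geometric variables. The case $r=0$ is the negative binomial law. From this we obtain the bounds on $\max_XC_r(X)$.

Section IV gives the capacity and limit laws of these patterns and compares them with a bound that holds for all patterns. It also shows that, with a fraction $\rho<1/2$ of errors allowed, staircase patterns can asymptotically be stored at any rate below

$$\frac{2}{1-2\sqrt{\rho(1-\rho)}}\quad\text{patterns per weight.} \tag{2}$$

Section V concerns a matter set aside in [1], namely how much a well-chosen training rule can improve generalization. A special case of the same patterns gives the worst-case answer for $N\gg d$.

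The following are not settled here:

1. The largest possible excess of capacity over $2d$. For $1\ll r\ll d$ our bounds differ by a factor $\tfrac12\sqrt{\ln(d/r)}$.
2. The capacity for other pattern distributions. Staircase patterns are specially constructed, and their coordinates differ enormously in size.
3. The exact worst-case probability of error when $N/d$ is bounded.

## II SEPARATION THEOREMS AND PASSAGE TIMES

The count without errors goes back to Schläfli; see Wendel [2] and Cover [1].

*Theorem 1.* If $X$ is in general position (every $d$ or fewer patterns are linearly independent), then $C_0(X)$ equals

$$C_{N,d}=2\sum_{i=0}^{d-1}\binom{N-1}{i}. \tag{3}$$

For arbitrary $X$, $C_0(X)\le C_{N,d}$.

A small change in $w$ removes all zero inner products without creating errors. So a dichotomy is separable with at most $r$ errors if and only if it differs in at most $r$ places from a separable one. In particular,

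$$C_r(X)\le B_{N,d,r}:=C_{N,d}\sum_{i=0}^r\binom Ni. \tag{4}$$

For $d=2$, the number $C_r(X)$ is the same for all $X$ in general position and was found by Hodges [3]. Venkatesh and Psaltis [4] studied capacity with errors in higher dimensions. They obtained $2/(1-2\rho)$ patterns per weight when the errors fall at random, and counting upper bounds when they may be chosen. For Gaussian patterns, the replica calculation of Gardner and Derrida [5] gives $2+O(\rho\ln(1/\rho))$, and Stojnic [6] proved that their value is an upper bound. By comparison, (2) is $2+4\sqrt\rho+O(\rho)$.

*Definition.* Call a random variable *geometric* if it equals $k$ with probability $2^{-k}$ for $k\ge1$. Its mean and variance are both 2. Let $W(j,e)$, for $j\ge1$ and $e\ge0$, be independent and geometric. Define

$$G(j,e)=\max\{G(j-1,e),\,G(j,e-1)\}+W(j,e), \tag{5}$$

with $G(0,e)=G(j,-1)=0$. The *passage time* $G_{d,r}=G(d,r)$ is the largest sum of weights along an increasing lattice path from $(1,0)$ to $(d,r)$.

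Since $G_{d,0}$ is a sum of $d$ geometric variables,

$$P(G_{d,0}\ge N)=2^{-N}C_{N,d}. \tag{6}$$

The next theorem is due to Johansson [7], whose weights are ours less one.

*Theorem 2.* (a) Let $0\le r<d$. Let $h_0,\dots,h_r$ be independent, each distributed as $G_{d-r,0}-(d-r)$, and put $V=\prod_{a<b}(h_a-h_b)^2$. Then

$$P(G_{d,r}\ge N)=\frac{E\big(V\,\mathbf 1\{\max_a h_a\ge N-d\}\big)}{E(V)}. \tag{7}$$

(b) If $d/n\to\delta>0$ and $r/n\to\rho>0$, then $G_{d,r}/n\to2\delta+2\rho+\sqrt{8\delta\rho}$ in probability and in mean.

Let $Z_k$ be the expected squared Vandermonde product of $k$ such variables $h_a$, and put $\beta=d-r$. The monic orthogonal polynomials for their law are the Meixner polynomials, and the classical formula for their norms gives

$$Z_k=k!\prod_{i=0}^{k-1}i!\,2^i\,\beta(\beta+1)\cdots(\beta+i-1). \tag{8}$$

Let $\lambda_k$ denote the largest eigenvalue of a $k\times k$ Hermitian matrix $H$ with density proportional to $\exp(-\operatorname{tr}H^2/2)$. Thus $\lambda_1$ is standard normal, and $E(\lambda_k)/\sqrt k\to2$. Part (a) below is due to Glynn and Whitt [8], with the limit identified by Baryshnikov [9] and by Gravner, Tracy, and Widom [10]. Part (b) is due to Bodineau and Martin [11].

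*Theorem 3.* Let $d\to\infty$.

(a) For fixed $r$, $(G_{d,r}-2d)/\sqrt{2d}$ converges in distribution to $\lambda_{r+1}$.

(b) If $r+1=\lfloor d^a\rfloor$ with $0<a<3/7$, then

$$\frac{G_{d,r}-2d-\sqrt{8dr}}{\sqrt{2d}\;r^{-1/6}}$$

converges in distribution to the Tracy–Widom law $F_2$.

The means also converge in (a). Indeed, $|G_{d,r}-2d-2r|$ is at most twice the sum of the maximal displacements of $r+1$ centered random walks of $d$ steps. Its second moment is therefore $O(d)$ by Doob's inequality.

*Lemma 1.* For all $d$ and $r$,

$$E(G_{d,r})\le2d+2r+1+\sqrt{8d(r+1)}. \tag{9}$$

If $r\to\infty$ and $r/d\to0$, then $E(G_{d,r})=2d+(1+o(1))\sqrt{8dr}$.

*Proof:* Let $g(m,n)$ be the expected passage time across an $m\times n$ grid with the nonnegative weights $W-1$. Then $E(G_{d,r})=g(d,r+1)+d+r$. Joining paths shows that $g$ is nondecreasing and superadditive. Hence, by Theorem 2(b),

$$g(m,n)\le\lim_{k\to\infty}\frac{g(km,kn)}{k}=m+n+\sqrt{8mn},$$

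which gives (9).

For the lower bound, fix $k$ and put $b=\lfloor(r+1)/k\rfloor$. Split $d$ into $b$ nearly equal parts $\ell$, each tending to infinity. Theorem 3(a) gives $g(\ell,k)=\ell+(E\lambda_k+o(1))\sqrt{2\ell}$. By superadditivity,

$$g(d,r+1)\ge d+(E\lambda_k+o(1))\sqrt{2dr/k}.$$

Now let $k\to\infty$. ∎

## III SEPARABILITY OF STAIRCASE PATTERNS

*Definition.* Let $t_1,t_2,\dots$ be real numbers with $t_{i+1}\ge t_i+1$, and let $a_{ji}=\pm1$. The corresponding *staircase patterns* are

$$x_i=\big(a_{1i}9^{t_i},\;a_{2i}9^{2t_i},\;\dots,\;a_{di}9^{dt_i}\big). \tag{10}$$

We call them *random* if the $a_{ji}$ are fair signs, independent of each other and of the labels.

These configurations realize the oriented matroids of Lawrence and Weinberg [12]. Ramírez Alfonsín [13] described their separable dichotomies by paths through the sign matrix, and Lemma 2 is a form of that description. The new step is to choose the signs at random and identify the best placement of errors with a passage time.

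Given labels, put

$$u_{ji}=y_ia_{ji}. \tag{11}$$

A *$j$-cut* of $\{1,\dots,n\}$ is a division into consecutive, possibly empty, intervals $I_1,\dots,I_j$, together with signs $\sigma_1,\dots,\sigma_j$. An index $i\in I_k$ is a *mismatch* if $u_{ki}\ne\sigma_k$.

For $s\ge0$, let $\tau_j(s)$ be the end of the run in row $j$ that contains position $s+1$:

$$\tau_j(s)=\max\{t>s:\ u_{j,s+1}=u_{j,s+2}=\dots=u_{j,t}\}. \tag{12}$$

The function $\tau_j$ is nondecreasing.

*Lemma 2.* Staircase patterns are in general position. The first $N$ of them are separable with at most $r$ errors if and only if $\{1,\dots,N\}$ has a $d$-cut with at most $r$ mismatches.

*Proof:* Suppose first that there is a $d$-cut with no mismatch. Let $s_j=|I_1|+\dots+|I_j|$ and put $t_0=t_1-1$. Define

$$c_1=0,\qquad c_{j+1}=c_j+t_{s_j}+\tfrac12,\qquad w_j=\sigma_j9^{-c_j}.$$

Let $i\in I_k$. The $j$th term of $w\cdot x_i$ has magnitude $9^{jt_i-c_j}$. Passing from $j$ to $j+1$ changes the exponent by $t_i-t_{s_j}-\frac12$. This change is at least $\frac12$ for $j<k$ and at most $-\frac12$ for $j\ge k$. The other terms together therefore have magnitude less than $2\sum_{m\ge1}3^{-m}=1$ times that of the $k$th. So $w\cdot x_i$ has the sign $\sigma_ka_{ki}=y_i$.

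Any $d$ or fewer of the patterns are themselves staircase patterns. Cutting them into single points shows that all their dichotomies are separable, so they are linearly independent.

For the converse we count. Since each $\tau_j$ is nondecreasing, a $d$-cut with no mismatch exists exactly when

$$\tau_d(\tau_{d-1}(\cdots\tau_1(0)))\ge N.$$

Take the labels at random. If one stage of this composition ends at $s$, it has read no label beyond $s+1$. The next increment is decided by comparing positions $s+2,s+3,\dots$ with position $s+1$. The $d$ increments are thus independent and geometric. By (6), exactly $C_{N,d}$ dichotomies have a cut with no mismatch. By Theorem 1, these are all the separable dichotomies.

Finally, for a fixed cut, reversing one label creates or removes exactly one mismatch. The statement for general $r$ follows. ∎

*Theorem 4.* For random staircase patterns and all $d\ge1$, $r\ge0$, and $N\ge1$,

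$$P(G_{d,r}\ge N)\ \le\ P(L_r\ge N)\ \le\ P(G_{d,r}+r\ge N). \tag{13}$$

The middle term equals $2^{-N}E\,C_r(X)$, where $X$ consists of the first $N$ patterns.

*Proof:* The $u_{ji}$ are independent fair signs. Let $T(j,e)$ be the largest $n$ such that $\{1,\dots,n\}$ has a $j$-cut with at most $e$ mismatches. By Lemma 2, $L_r=T(d,r)$. We construct one passage time below $T$ and another above it. Both constructions take the rows $j$ in increasing order, and within each row take $e=0,1,\dots,r$.

*Lower bound.* We define lengths $G(j,e)$ and signs $\sigma(j,e)$, starting from $G(0,e)=G(j,-1)=0$. At stage $(j,e)$ put

$$s=\max\{G(j-1,e),\,G(j,e-1)\}.$$

There are two cases.

1. If $G(j-1,e)\ge G(j,e-1)$, put $\sigma(j,e)=u_{j,s+1}$.
2. Otherwise put $\sigma(j,e)=\sigma(j,e-1)$.

In either case, let $G(j,e)$ be the largest $t\ge s+1$ such that $u_{ji}=\sigma(j,e)$ for all $s+2\le i\le t$.

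We claim that $\{1,\dots,G(j,e)\}$ has a $j$-cut with last sign $\sigma(j,e)$ and at most $e$ mismatches. In case 1, append the interval $(s,G(j,e)]$ to the cut for $(j-1,e)$. This adds no mismatch. In case 2, lengthen the last interval of the cut for $(j,e-1)$. This adds only the mismatch at $s+1$. The claim follows by induction, and so $G(j,e)\le T(j,e)$.

Earlier stages have read no entry of row $j$ beyond position $G(j,e-1)+1\le s+1$. Given those stages and $u_{j,s+1}$, the entries from $s+2$ onward are therefore independent and fair. Hence $G(j,e)-s$ is geometric and independent of the earlier stages. The array satisfies (5), which proves the first inequality.

*Upper bound.* Put $T(0,e)=0$ and $T(j,-1)=-1$. We claim that

$$T(j,e)\le\tau_j\big(\max\{T(j-1,e),\,T(j,e-1)+1\}\big). \tag{14}$$

Take a $j$-cut of $\{1,\dots,n\}$ with at most $e$ mismatches, and let $(s,n]$ be its last interval. If this interval contains no mismatch, then $s\le T(j-1,e)$ and $n\le\tau_j(s)$. Otherwise let $i$ be its last mismatch. Truncating the cut just before $i$ gives $i-1\le T(j,e-1)$. Row $j$ is constant on $(i,n]$, so $n\le\tau_j(i)$. In both cases (14) follows because $\tau_j$ is nondecreasing.

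Define $H(j,e)$ by equality in (14), with the same boundary values. By induction, $T\le H$. At stage $(j,e)$ the argument $s$ of $\tau_j$ is at least $H(j,e-1)+1$, and no later position of row $j$ has yet been read. So the increments $W'(j,e)=\tau_j(s)-s$ are independent and geometric.

The array $G'(j,e)=H(j,e)-e$ satisfies (5) with weights $W'$. Its boundary values are $G'(j,-1)=0$ and $G'(0,e)=-e$. The latter may be replaced by zero, since the other term in the maximum is nonnegative. Thus $L_r\le G'(d,r)+r$, where $G'(d,r)$ has the law of $G_{d,r}$. ∎

We can now bound the largest possible count. Put

$$N_*=2d+2r+\sqrt{8dr}. \tag{15}$$

*Theorem 5.* Let $1\le r<d$ and $N>N_*$. With the maximum taken over sets of $N$ patterns in general position in $R^d$,

$$\Big(1-\frac{N_*}{N}\Big)^{2r+2}B_{N,d,r}\ \le\ \max_XC_r(X)\ \le\ B_{N,d,r}. \tag{16}$$

*Proof:* The upper bound is (4). By Theorem 4, some staircase set has $C_r(X)\ge2^NP(G_{d,r}\ge N)$. We estimate this probability by (7).

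Put $t=N-d$ and $h^*=\max(h_1,\dots,h_r)$, and let $V'$ be the squared Vandermonde product of $h_1,\dots,h_r$. Keep only the $r+1$ disjoint, symmetric events on which exactly one $h_a$ is at least $t$. When that one is $h_0$, we have $V\ge(t-h^*)^{2r}V'$. Hence

$$P(G_{d,r}\ge N)\ge\frac{(r+1)Z_r}{Z_{r+1}}\;P(h_0\ge t)\;E\Big(\frac{V'}{Z_r}\,(t-h^*)_+^{2r}\Big). \tag{17}$$

We treat the three factors in turn.

By (8), the first factor is $1/\big(r!\,2^r(d-1)(d-2)\cdots(d-r)\big)$.

By (6), the second is $2^{r-N}C_{N-r,d-r}\ge2^{r-N+1}\binom{N-r-1}{d-r-1}$.

For the third, apply Theorem 2(a) with parameters $(d-1,r-1)$. It says that under the weight $V'/Z_r$, the variable $h^*+d-1$ has the law of $G_{d-1,r-1}$. By (9), its mean is at most $N_*-3$. Jensen's inequality now shows that the third factor is at least $(N-N_*)^{2r}$.

Multiplying these bounds gives

$$\max_XC_r(X)\ge\frac{2\binom{N-1}{d-1}(N-N_*)^{2r}}{r!\,(N-1)\cdots(N-r)}\ge2\binom{N-1}{d-1}\frac{N^r}{r!}\Big(1-\frac{N_*}N\Big)^{2r}. \tag{18}$$

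Comparison with geometric series gives

$$C_{N,d}\le\frac{2\binom{N-1}{d-1}}{1-2d/N},\qquad\sum_{i=0}^r\binom Ni\le\frac{N^r/r!}{1-r/N}.$$

Both denominators are at least $1-N_*/N$, and (16) follows. ∎

Thus, for $N\ge(1+\varepsilon)N_*$ and $1\le r<d$, the elementary bound (4) is attained to within a constant factor per error, the constant depending only on $\varepsilon$.

## IV RANDOM PATTERNS, CAPACITY WITH ERRORS

Theorem 4 carries over to independent, identically distributed patterns. Draw $t$ uniformly from $[0,K]$, draw $d$ fair signs, and form the vector (10). Such patterns are in general position with probability one, because a nonzero exponential sum has only finitely many real zeros. With probability at least $1-N^2/K$, the $N$ values of $t$ are at mutual distances at least 1. Sorted by $t$, the patterns are then random staircase patterns. So (13) holds for this distribution to within $N^2/K$, and $K$ may be as large as we please.

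*Theorem 6.* For random staircase patterns the following hold as $d\to\infty$.

(a) For fixed $r$, $(L_r-2d)/\sqrt{2d}$ converges in distribution to $\lambda_{r+1}$, and

$$E(L_r)=2d+(E\lambda_{r+1}+o(1))\sqrt{2d}. \tag{19}$$

(b) If $r\to\infty$ and $r/d\to0$, then

$$E(L_r)=2d+(1+o(1))\sqrt{8dr}. \tag{20}$$

(c) If $r+1=\lfloor d^a\rfloor$ with $0<a<3/7$, then $(L_r-2d-\sqrt{8dr})/(\sqrt{2d}\,r^{-1/6})$ converges in distribution to $F_2$.

(d) Fix $0<\rho<1/2$ and a positive $\alpha$ smaller than (2). If $N=\lfloor\alpha d\rfloor$, then with probability tending to one the first $N$ patterns are separable with at most $\rho N$ errors.

*Proof:* In (a), (b), and (c), the gap $r$ in Theorem 4 is of smaller order than $\sqrt d$, $\sqrt{dr}$, and $\sqrt d\,r^{-1/6}$, respectively. These parts therefore follow from Theorem 3 and Lemma 1.

For (d), let $\delta_0=\frac12(\sqrt{1-\rho}-\sqrt\rho)^2$, which is the reciprocal of (2). Substitution gives $2\delta_0+2\rho+\sqrt{8\delta_0\rho}=1$. Since $1/\alpha>\delta_0$, Theorem 2(b) shows that $G_{d,\lfloor\rho N\rfloor}/N$ converges in probability to a number greater than 1. Apply the first inequality in (13). ∎

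No choice of patterns does much better. The following bound uses the sampling argument of Clarkson and Shor [14].

*Theorem 7.* Let $r\ge1$ and $r/d\to0$. Uniformly over all pattern sequences in $R^d$,

$$E(L_r)\le2d+(1+o(1))\sqrt{2dr\ln(d/r)}. \tag{21}$$

*Proof:* Put $s=\lceil\sqrt{dr}\rceil$ and $N=2d+m$, where $m\ge s$. If $L_r\ge N$, then deleting some $r$ of the first $N$ patterns leaves a separable set. A uniformly chosen set of $s$ indices contains these $r$ with probability

$$\binom sr\Big/\binom Nr\ge\Big(\frac{s}{eN}\Big)^r.$$

On the other hand, after any $s$ indices are deleted independently of the labels, the remainder is separable with probability at most $2^{s-N}C_{N-s,d}$. Hoeffding's inequality bounds this binomial tail and gives $P(L_r\ge2d+m)\le e^{\varphi(m)}$, where

$$\varphi(m)=r\ln\frac{e(2d+m)}{s}-\frac{(m-s)^2}{2(2d+m-s)}. \tag{22}$$

Let $m_0=\sqrt{2dr\ln(d/r)}$ and $m_1=(1+\varepsilon)m_0$. Since $s=o(m_0)$ and $m_0=o(d)$,

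$$\varphi(m_1)=\big(1-(1+\varepsilon)^2+o(1)\big)\,\frac r2\ln\frac dr\ \longrightarrow\ -\infty.$$

Also, for $d/r$ large and all $m\ge m_1$,

$$\varphi'(m)\le\frac r{2d}-\frac{m-s}{2(2d+m-s)}\le-\frac{m_0}{6d}.$$

Summing the tail probabilities gives

$$E(L_r)\le2d+m_1+e^{\varphi(m_1)}(1+6d/m_0).$$

The last term is $o(m_0)$ because $d\le m_0^2$. As $\varepsilon>0$ is arbitrary, the theorem follows. ∎

Two simple comparisons complete Table I.

First, take any sequence in general position. Choose a weight vector that separates the first $L_0$ patterns and is orthogonal to none of the sequence. It errs at $L_0+1$, and at each later pattern with probability one-half. Hence $E(L_r)\ge2d+2r$.

Second, take all $a_{ji}=1$ in (10). By Lemma 2, labels separable with $r$ errors have at most $d+2r$ runs, so $E(L_r)\le2d+4r$. The gain in (20) thus depends on the signs, and the large coordinates alone do not produce it.

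**Table I.** CAPACITY WITH $r$ ERRORS, FOR $1\ll r\ll d$

| Pattern sequence | $E(L_r)-2d$ |
|---|---|
| Any sequence in general position | at least $2r$ |
| Staircase, all signs equal | at most $4r$ |
| Staircase, random signs | $(1+o(1))\sqrt{8dr}$ |
| Any sequence | at most $(1+o(1))\sqrt{2dr\ln(d/r)}$ |

## V GENERALIZATION

Suppose that all separable dichotomies of $N+1$ patterns in general position are equally likely. By the count of ambiguous patterns in [1], a rule that guesses whenever the last label is undetermined errs with probability $C_{N,d-1}/C_{N+1,d}$. For $N\gg d$ this is about $(d-1)/N$. With independent patterns and a fixed true weight vector, one might hope to do better, for example by placing the hyperplane midway between the classes. We show that in the worst case no rule improves the leading term.

*Definition.* A *training rule* assigns a probability of answering $+1$ to each list of $N$ labelled patterns and each test pattern. It need not use a hyperplane. The $N+1$ patterns are drawn independently from a distribution $\mu$ and labelled by the sign of $w\cdot x$, where $\mu\{x:w\cdot x=0\}=0$. The rule knows neither $\mu$ nor $w$. Let $R_{N,d}$ be the infimum over rules of the supremum over $(\mu,w)$ of the probability of error on the test pattern.

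Haussler, Littlestone, and Warmuth [15] proved that a class of Vapnik–Chervonenkis dimension $k$ can be predicted after $m$ examples with error probability at most $k/(m+1)$. Their lower bounds are asymptotically half as large. Li, Long, and Srinivasan [16] closed this gap for specially constructed classes. The next theorem closes it for linear threshold units. Its proof uses Ramsey's theorem to reduce a rule to order comparisons, as Alon, Livni, Malliaris, and Moran [17] did for private learning.

*Theorem 8.* For all $N\ge1$ and $d\ge2$,

$$\frac{d-1}{N+2d-1}\ \le\ R_{N,d}\ \le\ \frac{d-1}{N}. \tag{23}$$

*Proof:* For the upper bound, use the first example to restrict attention to those $w$ with $w\cdot z>0$, where $z=y_1x_1$. Given any vectors $v_1,\dots,v_d$, there is a relation $c_0z+\sum c_iv_i=0$ with $c_0\ge0$ and some coefficient positive. No admissible $w$ has $w\cdot v_i>0$ exactly when $c_i>0$. The restricted class therefore has dimension at most $d-1$. Apply the bound of [15] to the remaining $N-1$ examples.

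For the lower bound, put $n=N+1$ and $k=d-1$. Fix a rule and $\eta>0$. Use the patterns $x(t)=(9^t,\dots,9^{dt})$ for positive integers $t$. By Lemma 2, every labelling of finitely many of them with at most $k$ changes of sign is separable.

Color each set of $n$ integers by a table of the rule's outputs, rounded down to multiples of $\eta$. The table has one entry for each assignment of the integers to the training and test positions and each list of training labels. There are finitely many colors, so Ramsey's theorem gives arbitrarily large homogeneous sets $t_1<\dots<t_M$. On distinct patterns from such a set, the rule is within $\eta$ of one that sees only the order of the patterns and the training labels.

Let $U_1,\dots,U_n,V_1,\dots,V_k$ be independent and uniform on $(0,1)$. Give $x(t_a)$ the label $(-1)^{\#\{l:\,V_l<a/M\}}$, and take the $i$th sampled pattern to be $x(t_{\lceil MU_i\rceil})$. This defines a random separable target and an independent uniform sample. Except with probability at most $(n+k)^2/M$, the $n+k$ variables fall in different intervals $((a-1)/M,a/M]$. The patterns are then ordered as the $U_i$, and their labels are $(-1)^{\#\{l:\,V_l<U_i\}}$.

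It remains to bound the error of a rule that sees only the order of the $U_i$ and the training labels. The $U_i$ divide $(0,1)$ into $n+1$ gaps. The numbers of $V_l$ in these gaps are uniform over all nonnegative vectors with sum $k$, independently of the order of the $U_i$.

Reveal all these numbers except the two adjacent to the test point. This determines the training labels. If the two hidden numbers have sum $c$, the left one is uniform on $\{0,\dots,c\}$. Its parity determines the test label, and "even" is always a best guess. Every such rule therefore errs with probability at least $q_k$, the probability that a given gap contains an odd number of the $V_l$.

The first gap is nonempty with probability $k/(n+k)$. Given this, removing one point from it leaves the same model with $k-1$ points. So

$$q_0=0,\qquad q_k=\frac k{n+k}\,(1-q_{k-1}). \tag{24}$$

We show by induction that

$$\frac k{n+2k}\le q_k\le\frac{k+1}{n+2k+2}. \tag{25}$$

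This is clear for $k=0$. The upper bound for $q_{k-1}$, inserted in (24), gives the lower bound for $q_k$. The lower bound for $q_{k-1}$ gives the upper bound for $q_k$, because

$$(k+1)(n+k)(n+2k-2)-k(n+k-1)(n+2k+2)=n(n-2)\ge0.$$

Some fixed target therefore makes the given rule err with probability at least $k/(n+2k)-\eta-(n+k)^2/M$. Let $M\to\infty$ and $\eta\to0$. ∎

It follows that the number of examples needed to guarantee error probability $\varepsilon$ for every distribution is $(d-1)/\varepsilon+O(d)$, uniformly in $d\ge2$ and $0<\varepsilon<1/2$.
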